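# Existence of Oscillations and Small-Amplitude Universality in a Chain of tanh Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $n$-node recurrent neural network (RNN) of Townley et al. (2000), a chain of identical neurons in which only the weights into the output neuron can be chosen. For every $n$ we prove that, if the origin is hyperbolic and unstable with no real unstable eigenvalue, then it is the only equilibrium and almost every solution oscillates for all time. We then show that one unstable pair of eigenvalues is compatible with essentially arbitrary dynamics. Given a transcendental angular frequency, the output waveform of a sufficiently long chain can be made to follow, at small amplitude and on a slow time scale, any smooth, odd, shift-invariant differential equation. The approximation is in $C^1$, on compact sets of trigonometric polynomials of a fixed exact degree. Two consequences follow. Such networks can be chaotic on an open set of initial states. Also, a single network with fixed weights can replicate indefinitely, to a prescribed accuracy and up to a slow drift of phase, whichever member of a compact class of small periodic signals is presented to it. The class consists of trigonometric polynomials with non-zero first and last harmonics.

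**Keywords:** Recurrent neural networks, Nonlinear dynamics, Realization of vector fields, Moment sequences, Recall.

## 1 Introduction

A standard way to make an RNN generate a signal is to fix most of its connections and adjust one row of weights, whose output is fed back into the network. See, for example, Sussillo and Abbott (2009). The chain studied by Ruiz et al. (1998) and Townley et al. (2000) is among the simplest networks of this kind.

For three nodes and a range of weights, Townley et al. proved that almost every orbit approaches a periodic orbit. They left three questions about longer chains open.

1. Does one unstable pair of complex eigenvalues at the origin, with all other eigenvalues stable, force oscillation?
2. Which signals can the network generate? Those they observed were close to sinusoids.
3. Can the network recognise and recall a signal without learning it again?

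Earlier work on the range of behaviour of RNNs follows three lines.

The first is approximation theory. Funahashi and Nakamura (1993) showed that RNNs approximate arbitrary flows, and Vakulenko (2000) obtained arbitrary structurally stable dynamics. In these results the whole network is designed for the task. Maass et al. (2007) fix the network, but allow an arbitrary nonlinear feedback function.

The second uses normal forms. Baird (1989) and Baird and Eeckman (1991) store periodic and chaotic attractors by prescribing the cubic terms of a multiple Hopf bifurcation, in networks with adjustable higher-order connections. Poláčik (1995), Faria and Magalhães (1995) and Choi and LeBlanc (2006) realize vector fields or normal forms in parabolic and delay equations by choosing the nonlinearity. We borrow this general strategy. In the chain, however, the nonlinearity is fixed, there are no biases, and the eigenvalues at the origin determine every weight.

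The third seeks networks which acquire new behaviour without changing their weights. See Cotter and Conwell (1990) and, for numerical results on periodic signals, Klos et al. (2020).

In this paper we address the three questions for the unmodified chain. The answer to the first is yes, for all $n$. The reason is that the iterates of $\tanh$ form a moment sequence. For the second, we show that the *stable* eigenvalues can be placed so as to prescribe the nonlinear interactions of the critical modes. As a result the output waveform can be made to obey an arbitrary odd, shift-invariant law, and the oscillations need not be periodic. A suitable choice of law answers the third question. The results on the second and third questions concern small signals and give no bound on $n$.

Section 2 describes the network. Section 3 proves the existence of oscillations. Section 4 contains the main result, Theorem 4.5, and Section 5 derives its consequences for recall and chaos.

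## 2 Structure of the network and its linearization

We number the neurons from the output, so that our neuron $j$ is neuron $n-j$ of Townley et al. The network, with input $u$, output $y$ and constant weights $w_1,\dots,w_{n-1}$, is

$$
\begin{aligned}
\dot x_0&=-x_0+w_1\tanh x_1+\dots+w_{n-1}\tanh x_{n-1},\\
\dot x_1&=-x_1+u,\\
\dot x_j&=-x_j+\tanh x_{j-1},\qquad j=2,\dots,n-1,\\
y&=\tanh x_0 .
\end{aligned}\tag{1}
$$

Closing the loop with $u=y$ gives their Teaching Network

$$\dot x=-x+C\tanh x, \tag{2}$$

where $\tanh$ acts componentwise, $(Cx)_0=\sum_j w_jx_j$ and $(Cx)_j=x_{j-1}$ for $j\ge1$. The linearization at zero is $A:=C-I$. We say that (2) has *one unstable pair* if $A$ has two non-real eigenvalues with positive real part and $n-2$ eigenvalues with negative real part.

Put

$$\chi(\zeta):=\det(I-\zeta C)=1-\sum_{j=1}^{n-1}w_j\zeta^{j+1},\qquad e(\zeta):=(1,\zeta,\dots,\zeta^{n-1})^T .$$

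Choosing a network amounts to choosing a real polynomial with $\chi(0)=1$ and $\chi'(0)=0$. Direct calculation gives

$$\zeta\,Ce(\zeta)=e(\zeta)-\chi(\zeta)e(0). \tag{3}$$

Hence a root $\zeta_k$ of $\chi$ gives the eigenvalue $\zeta_k^{-1}-1$ of $A$, with eigenvector $e(\zeta_k)$. If the root is simple, define a linear form $\ell_k$ on $\mathbb C^n$ by the polynomial identity

$$\ell_k(e(\zeta))=\frac{\chi(\zeta)}{(\zeta-\zeta_k)\chi'(\zeta_k)} . \tag{4}$$

Then $\ell_k(e(\zeta_k))=1$, and applying $\ell_k$ to (3) gives $\ell_kC=\zeta_k^{-1}\ell_k$. Finally, the componentwise product of $e(\zeta)$ and $e(\zeta')$ is $e(\zeta\zeta')$.

## 3 Existence of oscillations in the $n$-node Teaching Network

Instability of the origin leaves open the possibility that solutions settle at another equilibrium. We first exclude this. A superscript $\circ j$ denotes the $j$th iterate of a map. The idea of the next lemma is related to the spectral representation of branching processes in Karlin and McGregor (1966).

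**Lemma 3.1** *For each $x>0$ there is a positive measure $\mu_x$ on $[0,1]$ such that*

$$\tanh^{\circ j}(x)=\int_0^1\zeta^j\,d\mu_x(\zeta),\qquad j=0,1,2,\dots \tag{5}$$

**Proof** Fix $0<\lambda<1$, and put $\sigma=\lambda\tanh$ and $K_m=\lambda^{-m}\sigma^{\circ m}$. For $s\in[0,x]$ we have $\sigma^{\circ l}(s)\le\lambda^lx$. Therefore

$$K_m'(s)=\prod_{l<m}\operatorname{sech}^2\sigma^{\circ l}(s)$$

converges uniformly to a positive function. So $K_m$ converges uniformly on $[0,x]$ to a continuous, strictly increasing $K$, and $K\circ\sigma=\lambda K$.

The inverse $s\mapsto\operatorname{artanh}(s/\lambda)$ of $\sigma$ has non-negative Taylor coefficients. Series with non-negative terms may be rearranged, so the inverse of $\sigma^{\circ m}$ is given on $[0,\sigma^{\circ m}(x)]$ by a series $\sum_k b_{mk}s^k$ with $b_{mk}\ge0$.

Let $\mu^{(m)}$ be the measure with mass $b_{mk}(\sigma^{\circ m}(x))^k$ at each point $\lambda^k$. Its total mass is $x$. Its $j$th moment $s_m\in[0,x]$ satisfies $\sigma^{\circ m}(s_m)=\lambda^j\sigma^{\circ m}(x)$, that is,

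$$K_m(s_m)=\lambda^jK_m(x).$$

Since $\lambda^jK(x)=K(\sigma^{\circ j}(x))$, it follows that $s_m\to\sigma^{\circ j}(x)$. A weak limit point of the $\mu^{(m)}$ therefore has moments $\sigma^{\circ j}(x)$. A second weak limit, as $\lambda\to1$, gives (5). □

**Proposition 3.2** *If $A$ has no positive real eigenvalue, then the origin is the only equilibrium of (2).*

**Proof** At an equilibrium $x_j=\tanh^{\circ j}(x_0)$ for all $j$. By oddness it suffices to exclude $x_0>0$. In that case the first equation in (1) and Lemma 3.1 give

$$0=x_0-\sum_jw_j\tanh^{\circ(j+1)}(x_0)=\int_0^1\chi\,d\mu_{x_0}.$$

By hypothesis $\chi$ has no root in $(0,1)$, so $\chi>0$ on $[0,1)$. The measure $\mu_{x_0}$ is non-zero, and it has no atom at $1$ because its moments tend to zero. The integral is thus positive, a contradiction. □

For $n=3$ this contains the uniqueness statement in Lemma 3.1 of Townley et al. We now obtain oscillation in the sense of Yakubovich (1973).

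**Theorem 3.3** *Suppose that $A$ has no eigenvalue on the imaginary axis, that it has eigenvalues with positive real part, and that none of these is real. Then there is $\gamma_0>0$ such that every solution of (2) which starts outside the stable manifold $\mathcal W^s(0)$, a set of measure zero, satisfies*

$$\limsup_{t\to\infty}x_j(t)-\liminf_{t\to\infty}x_j(t)\ge\gamma_0,\qquad j=0,\dots,n-1. \tag{6}$$

**Proof** Suppose not. Then for some $j$ there is a sequence of solutions outside $\mathcal W^s(0)$ along which the left side of (6) tends to zero. Since $\tanh$ is bounded, their limit sets $\Omega_m$ lie in a fixed compact set. A subsequence converges in the Hausdorff metric to a compact invariant set $\Omega$ on which $x_j$ is constant.

Along a solution in $\Omega$, the equations show successively that $x_{j-1},\dots,x_0$ are constant. Boundedness on the whole time axis shows that $x_{j+1},\dots,x_{n-1}$ are constant too. By Proposition 3.2, $\Omega=\{0\}$.

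A hyperbolic equilibrium has a neighbourhood containing no other non-empty invariant set. Hence $\Omega_m=\{0\}$ for some $m$, contrary to the choice of the solutions. □

## 4 Prescribing the dynamics of the output

Fix $N\ge1$ and a transcendental number $\omega>0$. Let $V$ be the space of *waveforms*

$$v(\theta)=\sum_{|k|\le N}c_ke^{ik\theta},\qquad c_{-k}=\bar c_k,$$

with the Euclidean norm of the coefficients. Write $S_\varphi v=v(\cdot+\varphi)$ for the shift and $Jv=dv/d\theta$ for its generator. Thus $S_\varphi$ and $J$ multiply $c_k$ by $e^{ik\varphi}$ and $ik$. We use the same notation for larger sets of modes.

For an unordered triple of integers $T=\{j,l,m\}$, with repetitions allowed, put $c^T=c_jc_lc_m$ and $\Sigma T=j+l+m$.

**Definition 4.1** A *waveform law* is a smooth vector field $G$ on $V$ with $G(S_\varphi v)=S_\varphi G(v)$ and $G(-v)=-G(v)$.

A *cubic system* on a finite set $\Lambda=-\Lambda\subset\mathbb Z$ containing $\{-N,\dots,N\}$ is a vector field

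$$F_k(c)=\alpha_kc_k+\sum_{\Sigma T=k}\beta_Tc^T,\qquad k\in\Lambda,$$

where the triples have entries in $\Lambda$, $\alpha_{-k}=\alpha_k\le0$ and $\beta_{-T}=\bar\beta_T$. We also require $\beta_T=0$ for triples of the forms $\{0,0,k\}$ and $\{0,k,-k\}$.

The first lemma expresses a polynomial law as a cubic system with fast auxiliary modes. Each auxiliary mode must have a frequency of its own.

**Lemma 4.2** *Let $H$ be a polynomial waveform law. There are a set $\Lambda$ and maps $Q,\Gamma$ such that, with $p=(c_k)_{k\in\Lambda,\,k>N}$,*

$$v'=Q(v,p),\qquad p'=\kappa^{-1}\Gamma(v,p) \tag{7}$$

*is a cubic system for every $\kappa>0$, and the following hold.*

*(i) In a suitable ordering of the components of $p$, $\Gamma_k=P_k-\gamma_kc_k$. Here $\gamma_k$ is $1$ or $|c_N|^2$, and $P_k$ depends only on $v$ and earlier components.*

*(ii) For $c_N\ne0$, the unique zero $p=U(v)$ of $\Gamma(v,\cdot)$ satisfies $Q(v,U(v))=|c_N|^2H(v)$.*

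**Proof** Let $D$ bound the degree of $H$. For $0\le k\le N$, the component $H_k$ is a sum of terms

$$\beta\,c_{j_1}\cdots c_{j_d},\qquad d\le D\text{ odd},\quad |j_s|\le N,\quad j_1+\dots+j_d=k. \tag{8}$$

Write $c_N=re^{i\phi}$, and let $M$ be a large odd integer. First introduce the modes

$$\kappa c_{mN}'=c_{(m-2)N}\,c_N^2-r^2c_{mN},\qquad m=3,5,\dots,M.$$

When these are at rest, $c_{mN}=re^{im\phi}$ for all odd $m$ with $|m|\le M$.

For each term (8), put $l_0=M$ and choose integers $l_1,\dots,l_d\in(M+D,2M]$ with every $l_s-l_{s-1}$ odd. For large $M$ we can make all the chosen integers, over all terms, differ pairwise by more than $2D$. Set

$$\nu_s=Nl_s+j_1+\dots+j_s .$$

The frequencies $\nu_s$ with $s\ge1$ are then distinct and exceed $MN$. Introduce the modes

$$\kappa c_{\nu_s}'=c_{\nu_{s-1}}\,c_{j_s}\,c_{(l_s-l_{s-1})N}-\gamma_{\nu_s}c_{\nu_s},\qquad s=1,\dots,d,$$

where $\gamma_{\nu_s}=r^2$ for odd $s$ and $\gamma_{\nu_s}=1$ for even $s$. By induction, at rest we have $c_{\nu_s}=c_{j_1}\cdots c_{j_s}e^{il_s\phi}$ for odd $s$, and $r$ times this expression for even $s$.

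Let $Q_k$ be the sum, over the terms (8), of

$$\beta\,c_{\nu_d}\,c_{-MN}\,c_{(M-l_d)N},$$

taking the real part when $k=0$. The indices in this monomial add up to $k$, and at rest it equals $r^2$ times (8). This proves (i) and (ii).

Every cubic monomial used has at least two non-zero indices, and those with a zero index have non-zero sum. So no excluded triple occurs. □

The second lemma shows that the chain realizes every cubic system. From now on $\zeta_k:=(1+ik\omega)^{-1}$.

**Lemma 4.3** *Let $F$ be a cubic system, $\mathcal D$ a closed ball in its state space, and $\kappa>0$. There are $n$ and $\rho\in(0,\kappa)$ such that, for all small $\varepsilon>0$, some $n$-node network (2) with one unstable pair takes the form*

$$
\begin{aligned}
c'&=\varepsilon^{-2}\omega Jc+F(c)+R_1(c,q),\\
q'&=\varepsilon^{-2}A_sq+B(c)q+R_2(c,q)
\end{aligned}\tag{9}
$$

*on $\{c\in\mathcal D,\ |q|\le1\}$, in the slow time $\tau=\varepsilon^2t$ and in coordinates*

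$$x=\varepsilon\Big(\sum_{k\in\Lambda}\rho_kc_ke(\zeta_k)+\varepsilon q+\varepsilon^2\Theta(c)\Big). \tag{10}$$

*Here $\rho_k=\rho$ for $|k|\le N$ and $\rho_k=\rho^2$ otherwise, and $q$ lies in a complement of the span of the $e(\zeta_k)$. The Hurwitz matrix $A_s$ and the polynomials $B,\Theta$ do not depend on $\varepsilon$. Moreover $\|R_1\|_{C^1}<\kappa$, $\|R_2\|_{C^1}=\mathcal O(\varepsilon)$, and the polynomial $\chi_\varepsilon$ of the network satisfies $\chi_\varepsilon(\zeta_k)=\mathcal O(\varepsilon^2)$ for $k\in\Lambda$.*

**Proof** (i) *The cubic coefficients.* Consider a network with

$$\chi(\zeta)=Z(\zeta)\prod_{k\in\Lambda}(1-\zeta/\zeta_k),\qquad n=\deg\chi,$$

where $Z$ is a real polynomial without zeros in the closed unit disc. We require $Z(0)=1$ and $Z'(0)=|\Lambda|$, so that $\chi(0)=1$ and $\chi'(0)=0$. Then $A$ has the simple eigenvalues $ik\omega$, $k\in\Lambda$, and all its other eigenvalues have negative real part.

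Put $Wc=\sum_k\rho_kc_ke(\zeta_k)$. For $T=\{j,l,m\}$ write $\zeta^T=\zeta_j\zeta_l\zeta_m$ and $\rho^T=\rho_j\rho_l\rho_m$. The cubic part of (2) is $-\frac13Cx^3$, with the cube taken componentwise. By Section 2, the coefficient of $c^T$ in its $c_k$-component at $x=Wc$ is

$$\hat\beta_T=-\frac{m_T\,\rho^T}{3\rho_k\zeta_k}\,\ell_k\big(e(\zeta^T)\big),\qquad k=\Sigma T\in\Lambda, \tag{11}$$

where $m_T\in\{1,3,6\}$ counts the orderings of $T$.

If $T=\{0,0,k\}$, then $\zeta^T=\zeta_k$ and $\hat\beta_T=-m_T\rho^2/(3\zeta_k)$, whatever $Z$ is. Fix $\rho$ so small that these terms together have $C^1$ norm below $\kappa/4$ on $\mathcal D$.

(ii) *Interpolation.* The number $1/\zeta^T$ is the value at $i\omega$ of the integer polynomial $(1+jX)(1+lX)(1+mX)$. Since $\omega$ is transcendental, different triples give different points $\zeta^T$. In particular, $\zeta^T$ is one of the $\zeta_k$ only for $T=\{0,0,k\}$, and it is real only for $T=\{0,k,-k\}$.

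For $T\ne\{0,0,k\}$, formulae (4) and (11) therefore give

$$\hat\beta_T=d_T\,Z(\zeta^T)/Z(\zeta_k),$$

with $d_T\ne0$ independent of $Z$ and $d_{-T}=\bar d_T$. Choose non-zero numbers $b_T=\bar b_{-T}$ with $d_Tb_T$ close to $\beta_T$. When $\zeta^T$ is real we have $\beta_T=0$, and we take $b_T$ small and positive.

Hermite interpolation gives a real polynomial $g$ with

$$g(0)=0,\qquad g'(0)=|\Lambda|,\qquad g(\zeta_k)=0,\qquad e^{g(\zeta^T)}=b_T .$$

Let $Z$ be a Taylor polynomial of $e^g$ of high degree. It has the required value and derivative at zero. It is uniformly close to $e^g$ on the closed unit disc, so it has no zero there. In this way all the remaining $\hat\beta_T$ are made as close to $\beta_T$ as we wish.

(iii) *The linear terms.* Choose real $\hat\alpha_k=\hat\alpha_{-k}$ close to $\alpha_k$, positive for $k=\pm1$ and negative otherwise. By (i) and (ii), we can arrange that the vector field $\hat F$ with coefficients $\hat\alpha_k,\hat\beta_T$ is within $\kappa/2$ of $F$ in $C^1(\mathcal D)$. Define

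$$\chi_\varepsilon(\zeta)=\Big(Z(\zeta)+\varepsilon^2\zeta\sum_{k\in\Lambda}\hat\alpha_k\Big)\prod_{k\in\Lambda}\big(1-(1+ik\omega+\varepsilon^2\hat\alpha_k)\zeta\big).$$

Then $\chi_\varepsilon(0)=1$, $\chi_\varepsilon'(0)=0$ and $\chi_\varepsilon(\zeta_k)=\mathcal O(\varepsilon^2)$. The linearization $A+\varepsilon^2A_1+\mathcal O(\varepsilon^4)$ of this network has the eigenvalues $ik\omega+\varepsilon^2\hat\alpha_k$, and the others remain stable. So the network has one unstable pair. First-order perturbation of a simple eigenvalue gives $\ell_k(A_1e(\zeta_k))=\hat\alpha_k$.

(iv) *Normal form.* In the variable $X=x/\varepsilon$ the network reads

$$\dot X=AX+\varepsilon^2\Pi(X)+\mathcal O(\varepsilon^4),\qquad \Pi(X)=A_1X-\tfrac13CX^3 .$$

We claim that there is a real polynomial map $\Theta$ with

$$D\Theta(c)\,\omega Jc-A\Theta(c)=\Pi(Wc)-W\hat F(c).$$

For a monomial whose indices add up to $k$, this is a linear equation with matrix $ik\omega I-A$. If $k\notin\Lambda$, the matrix is invertible. If $k\in\Lambda$, its range is $\ker\ell_k$, which contains the coefficient on the right by the definition of $\hat F$. This proves the claim.

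Substitute (10), with $q$ in the stable subspace of $A$. We obtain, with a smooth remainder,

$$(W+\varepsilon^2D\Theta)\big(\dot c-\omega Jc-\varepsilon^2\hat F(c)\big)+\varepsilon(\dot q-Aq)=\varepsilon^3D\Pi(Wc)q+\mathcal O(\varepsilon^4).$$

Separating the centre and stable components gives (9), with $R_1=\hat F-F+\mathcal O(\varepsilon)$. □

We also need a standard result on invariant graphs; see Fenichel (1971) and Hirsch et al. (1977). We use a form whose constants are unaffected by large skew-symmetric terms.

**Proposition 4.4** *Let $Y$ be a product of closed balls. Let $v'=f(v,z)$, $z'=g(v,z)$ be a smooth system on $V\times Y$ with bounded first and second derivatives, and let $g$ point strictly inward on $\partial Y$. Suppose that*

$$\langle f_v\xi,\xi\rangle\ge-L|\xi|^2,\qquad \|f_z\|,\|g_v\|\le L,\qquad \langle g_z\xi,\xi\rangle\le-\mu|\xi|^2$$

*for all vectors $\xi$ of the appropriate dimension, where $\mu\ge4L>0$. Then there is a $C^1$ map $\psi:V\to\operatorname{int}Y$, with $\|D\psi\|\le2L/\mu$, whose graph is invariant. For each solution there is a solution $(\bar v,\psi(\bar v))$ on the graph with*

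$$|v(\tau)-\bar v(\tau)|+|z(\tau)-\psi(v(\tau))|\le2e^{-3L\tau}\,|z(0)-\psi(v(0))|,\qquad\tau\ge0. \tag{12}$$

To check the constants, put $k=2L/\mu\le\frac12$. Since $\mu k>L(1+k+k^2)$, the cone $|\Delta z|\le k|\Delta v|$ is forward invariant. Inside it, $|\Delta v|$ contracts at rate at most $3L/2$. The vertical distance to an evolving $k$-Lipschitz graph contracts at rate at least $7L/2$. The graph transform therefore has a fixed point, and the gap between the two rates gives $C^1$ smoothness and (12).

**Theorem 4.5** *Let $\omega>0$ be transcendental and $G$ a waveform law. Let $\mathcal B\subset V$ be a compact shift-invariant set on which $c_N\neq0$, and let $\eta>0$. Then there exist*

- *a network (2) with one unstable pair,*
- *numbers $a,\delta\in(0,\eta)$,*
- *a $C^1$ embedding $\iota$ of a neighbourhood of $\mathcal B$ into $\mathbb R^n$,*
- *a $C^1$ vector field $E$ on $V$ with $|E|+\|DE\|<\eta$ on $\mathcal B$,*

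*for which the following hold.*

*(i) The map $\iota$ takes solutions $t\mapsto v_t\in\mathcal B$ of*

$$\dot v=\omega Jv+\delta\big(G(v)+E(v)\big) \tag{13}$$

*to solutions of (2). It takes exponentially stable periodic orbits in $\mathcal B$ to exponentially stable periodic orbits.*

*(ii) For each $v^*\in\mathcal B$, the point $\iota(v^*)$ has an open neighbourhood $\mathcal N(v^*)$ with the following property. To each solution of (2) starting there corresponds a solution of (13) with $|v_0-v^*|<\eta$. If $v_t$ stays in $\mathcal B$, then $x(t)-\iota(v_t)\to0$ exponentially and*

$$|a^{-1}y(t)-v_t(0)|<\eta\qquad\text{for all }t\ge0. \tag{14}$$

*(iii) If (1) is driven, from any initial state, by $u(t)=\tanh(a\,v^*(\omega t))$ with $v^*\in\mathcal B$, then $x(t)\in\mathcal N(S_{\omega t}v^*)$ for all large $t$.*

Without its second term, (13) gives $v_t(0)=v_0(\omega t)$. Thus the output repeats a waveform at frequency $\omega$, while the waveform evolves slowly under $G$. By (iii), the initial waveform is set by presenting it as input.

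**Proof** *Step 1: the cubic system.* Choose compact sets $\mathcal B_1,\mathcal B_2\subset\{c_N\ne0\}$, invariant under shifts and change of sign, with $\mathcal B\subset\operatorname{int}\mathcal B_1$ and $\mathcal B_1\subset\operatorname{int}\mathcal B_2$. Approximate $G/|c_N|^2$ in $C^1$ by a polynomial, and average it over shifts and change of sign. This gives a polynomial waveform law $H$ for which $|c_N|^2H$ is within $\eta/2$ of $G$ in $C^1(\mathcal B_2)$. Apply Lemma 4.2.

By Lemma 4.2(i) we can choose, one radius at a time, a polydisc $\mathcal P$ centred at zero into which $\Gamma(v,\cdot)$ points strictly for all $v\in\mathcal B_2$. Its interior contains $U(\mathcal B_2)$. Give the successive components of $p$ rapidly decreasing weights in the norm. Since $\Gamma_p$ is triangular, we then have

$$\langle\Gamma_p\xi,\xi\rangle\le-\gamma|\xi|^2\quad\text{on }\mathcal B_2\times\mathcal P$$

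for some $\gamma>0$, and $J$ is still skew-symmetric.

None of these choices depends on $\kappa$. Take $\kappa$ small and apply Lemma 4.3 to (7), with $\mathcal D\supset\mathcal B_2\times\mathcal P$. Measure $q$ in an inner product for which the symmetric part of $A_s$ is negative definite. Choose $\varepsilon$ last, and put $a=\varepsilon\rho$, $\delta=\varepsilon^2$.

*Step 2: the invariant manifold.* Put $h=p-U(v)$. As $U$ commutes with shifts, $DU(v)Jv=JU(v)$, and so

$$h'=\varepsilon^{-2}\omega Jh+\kappa^{-1}\Gamma(v,U(v)+h)+R_3 .$$

Here $\|R_3\|_{C^1}\le L_0$, with $L_0$ independent of $\kappa$ and $\varepsilon$. While $v\in\mathcal B_2$, the conditions $p\in\mathcal P$ and $|q|\le\sqrt\varepsilon$ are preserved, and

$$|h|'\le-\gamma|h|/\kappa+L_0 . \tag{15}$$

Let $z=(h,q)$ and $Y=\{|h|\le2L_0\kappa/\gamma\}\times\{|q|\le\sqrt\varepsilon\}$. Take a smooth function $\varsigma:V\to[0,1]$ which equals $1$ on $\mathcal B_1$ and is supported in $\operatorname{int}\mathcal B_2$. Extend our system to $V\times Y$ by adding $\varsigma(v)$ times its vector field to $1-\varsigma(v)$ times

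$$\big(\varepsilon^{-2}\omega Jv,\ \ \varepsilon^{-2}\omega Jh-\gamma h/\kappa,\ \ \varepsilon^{-2}A_sq\big).$$

On $Y$, both $\kappa^{-1}\Gamma(v,U(v)+h)$ and its $v$-derivative are $\mathcal O(|h|/\kappa)=\mathcal O(1)$. The term $B(c)q+R_2$ and its $c$-derivative are $\mathcal O(\sqrt\varepsilon)$. Hence Proposition 4.4 applies with $\mu=\gamma/(2\kappa)$ and with $L$ independent of $\kappa$ and $\varepsilon$.

The resulting $\psi$ is $\mathcal O(\kappa)$ in $C^1$. On its graph, over $\mathcal B_1$,

$$v'=\varepsilon^{-2}\omega Jv+Q(v,U(v))+\mathcal O(\kappa),$$

again in $C^1$. By Lemma 4.2(ii), this is (13) with $E$ as required. Let $\iota$ parametrize the graph through (10). Invariance and (12) give (i).

*Step 3: attraction.* Define

$$\mathcal N(v^*)=\{\,|v-v^*|<\kappa,\ \ p\in\operatorname{int}\mathcal P,\ \ |q|<\sqrt\varepsilon\,\}.$$

Apart from the shift, $v$ moves at bounded speed in slow time. So, for $\tau\le\sqrt\kappa$, a solution starting in this set has $v=S_{\omega t}v^*+\mathcal O(\sqrt\kappa)\in\mathcal B_1$. By (15), it has $z\in Y$ at $\tau=\sqrt\kappa$.

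From that time on, (12) provides a solution $\bar v$ of (13) which tracks the solution of the extended system. Continue $\bar v$ back to $\tau=0$. Then $|v-\bar v|=\mathcal O(\sqrt\kappa)$ for all $\tau\ge0$. If $\bar v$ stays in $\mathcal B$, then $v$ stays in $\mathcal B_1$, where the extended system agrees with (2).

Finally, every $e(\zeta_k)$ has first entry $1$, and $\rho<\kappa$. Hence (10) gives

$$a^{-1}y=\sum_{|k|\le N}c_k+\mathcal O(\kappa)$$

for small $\varepsilon$. This proves (ii).

*Step 4: presentation of a signal.* Let $c_k^*$ be the coefficients of $v^*$. Use $\tanh s=s+\mathcal O(s^3)$ and variation of constants in (1), successively for $j=1,\dots,n-1$. For all large $t$ we obtain

$$x_j(t)=a\sum_{|k|\le N}c_k^*\zeta_k^{\,j}e^{ik\omega t}+\mathcal O(\varepsilon^3),$$

with a constant independent of $v^*$ and of the initial state. The same holds for $x_0$, with $\zeta_k^{\,j}$ replaced by $1-\chi_\varepsilon(\zeta_k)=1+\mathcal O(\varepsilon^2)$.

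In the coordinates (10), this says that $v=S_{\omega t}v^*+\mathcal O(\varepsilon^2)$, $p=\mathcal O(\varepsilon^2)$ and $q=\mathcal O(\varepsilon)$. This proves (iii). □

**Remark 4.6** By Proposition 3.2, the origin is the only equilibrium of each network in Theorem 4.5, and Theorem 3.3 applies to all of them. The assumption on $\omega$ is used only to separate the points $\zeta^T$. It excludes countably many periods.

## 5 Further results on recall and chaos

A waveform with $c_1\ne0$ can be written uniquely as $S_\theta\xi$, with $\theta$ taken modulo $2\pi$, where $\xi$ has a real and positive first coefficient. We identify $\xi$ with its coordinates

$$(c_0,\,c_1,\,\operatorname{Re}c_2,\,\operatorname{Im}c_2,\dots,\operatorname{Re}c_N,\,\operatorname{Im}c_N)\in\mathbb R^{2N}.$$

The map $v\mapsto-v$ adds $\pi$ to $\theta$ and reverses the signs of the even harmonics of $\xi$. Let $f$ be a smooth vector field on $\mathbb R^{2N}$ which commutes with this reflection. Then, on any compact subset of $\{c_1\ne0\}$, the system $\xi'=f(\xi)$, $\theta'=0$ agrees with a waveform law.

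Apply Theorem 4.5 to this law, on a set $\mathcal B\subset\{c_1c_N\ne0\}$ and with accuracy $\eta_1$. In $\mathcal B$ we have $\dot\theta=\omega+\mathcal O(\eta_1)$. Using $s=\delta\theta/\omega$ as time, (13) becomes

$$\frac{d\xi}{ds}=f(\xi)+\tilde E(\xi,s),\qquad |\tilde E|+\|\tilde E_\xi\|=\mathcal O(\eta_1), \tag{16}$$

where $\tilde E$ is periodic in $s$.

Our first choice of $f$ gives a network which holds the signal presented to it.

**Theorem 5.1** *Let $\omega>0$ be transcendental, let $\mathcal K\subset V$ be a compact set on which $c_1c_N\ne0$, and let $\eta>0$. There are $a>0$ and a single network, with fixed weights and one unstable pair, with the following property.*

*Take any $v\in\mathcal K$ and drive (1) by $u(t)=\tanh(a\,v(\omega t))$ from any initial state. Close the loop at any sufficiently late time $t_0$. Then:*

*(i) there is a phase $\vartheta(t)$, with $\vartheta(t_0)=\omega t_0$ and $|\dot\vartheta-\omega|<\eta$, such that*

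$$|a^{-1}y(t)-v(\vartheta(t))|<\eta\qquad\text{for all }t\ge t_0;$$

*(ii) the solution converges to a periodic orbit;*

*(iii) this orbit is exponentially stable for all $v$ outside a set of Lebesgue measure less than $\eta$. The exceptional set can be made to avoid any finite subset of $\mathcal K$ given in advance.*

**Proof** Take

$$f_m(\xi)=-\sin(2\pi\xi_m/b),\qquad m=1,\dots,2N,$$

with a small mesh $b>0$. Choose $b$ so that no coordinate of a member of the given finite subset lies in $b/2+b\mathbb Z$. Let $\mathcal B$ consist of all $S_\theta\xi$ with $\xi$ within $3b$, in the maximum norm, of the coordinates of a member of $\mathcal K$. For small $b$ we have $c_1c_N\ne0$ on $\mathcal B$. Next choose $b_1\ll b$, and then $\eta_1\ll b_1$.

By Theorem 4.5(ii) and (iii), it suffices to study the solution of (16) from a point within $\mathcal O(\eta_1)$ of the coordinates of $v$.

When $\xi_m$ is at distance at least $b_1$ from $(b/2)\mathbb Z$, it moves towards the nearest point of $b\mathbb Z$ at a speed bounded below. So no coordinate ever moves by more than $b$, and the solution stays in $\mathcal B$. For small $b$, estimate (14) now gives (i), with $\vartheta(t)=\omega t_0+\theta(t)-\theta(t_0)$.

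It also follows that $\xi$ eventually stays within $b_1$ of one zero of $f$. Every zero of $f$ is hyperbolic. For small $b_1$ and $\eta_1$, equation (16) has a unique periodic solution near this zero, with the period of $\tilde E$ and the stability type of the zero. Every solution which stays nearby converges to it; see Hale (1980), Chapter IV. This proves (ii).

The zero in question is a sink unless some coordinate of $v$ is within $2b_1$ of $b/2+b\mathbb Z$. For small $b_1$, the set of such $v\in\mathcal K$ has measure less than $\eta$ and misses the given finite subset. Theorem 4.5(i) then gives (iii). □

**Remark 5.2** Any finite family of continuous $2\pi$-periodic functions can be approximated uniformly by waveforms with a common $N$ and with $c_1c_N\ne0$. So one row of weights stores all these approximants, at a common small amplitude, as stable limit cycles. Each is recalled by presenting it, with no adaptation of the weights.

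Our second choice of $f$ shows that the oscillations in Theorem 3.3 need not be asymptotically periodic. Thus one unstable pair does not suffice to extend Theorem 3.4 of Townley et al. to $n$ nodes.

**Theorem 5.3** *There are a network (2), with one unstable pair and no equilibrium other than the origin, and a non-empty open set $\mathcal N\subset\mathbb R^n$ such that*

*(i) every solution starting in $\mathcal N$ converges to a solution with a positive Lyapunov exponent;*

*(ii) the points of $\mathcal N$ whose solutions converge to a periodic orbit form a set of measure zero.*

**Proof** Take $N=3$. Embed the unit tangent bundle of a closed hyperbolic surface in the region $\{c_0>0,\ c_1>0,\ c_3\ne0\}$ of $\mathbb R^6$. Extend its geodesic flow to a vector field $f$ with strong normal contraction, so that it becomes a hyperbolic attractor. The region is disjoint from its reflection, so $f$ can be given the required symmetry.

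The attractor has a compact neighbourhood $\mathcal U$ into which $f$ points strictly. This can be chosen to carry a cone field which some time-$s_0$ map sends strictly into itself, stretching its vectors by a factor of at least $3$; see Katok and Hasselblatt (1995).

Let $\mathcal B$ be the union of the shifts of $\mathcal U$. For small $\eta_1$, the evolution of (16) over any interval of length $s_0$ preserves $\mathcal U$ and the cones, and stretches by at least $2$. Take $\mathcal N=\mathcal N(v^*)$ with $v^*$ on the attractor. Then (i) follows from Theorem 4.5.

Any periodic orbit which attracts a point of $\mathcal N$ lies in $\iota(\mathcal B)$, and hence has a Floquet multiplier of modulus greater than one. It therefore has a neighbourhood such that every forward orbit remaining there lies in a centre-stable manifold of positive codimension; see Hirsch et al. (1977).

These periodic orbits form a separable set in the Hausdorff metric. So countably many such neighbourhoods can be chosen so that each of the orbits lies in one of them. The set in (ii) is thus contained in countably many preimages of null sets under the flow. □

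## 6 Conclusions

For the chain of Townley et al., one unstable pair of complex eigenvalues forces almost every solution to oscillate, whatever the number of nodes. The same condition allows very varied behaviour. At small amplitude, long chains approximate any odd, shift-invariant evolution of a waveform with non-zero last harmonic. Among these evolutions are chaos and the recall of a whole compact class of signals. Both results are read from the polynomial $\chi$: its sign on $[0,1]$ excludes further equilibria, and its values at triple products of its critical roots determine the cubic dynamics.

Several problems remain. The construction gives no estimate of the number of nodes, the size of the weights or the admissible amplitude, and it describes only a small region of the state space. We have not shown that an adaptation algorithm can find such weights. We have also not settled whether one unstable pair always implies the existence of some periodic orbit, possibly unstable, or whether the 3-node limit cycle is unique for all the weights considered by Townley et al.
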